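# Order-of-Magnitude Invariants for Register Automata: Two Classes with a Finite Complete Database, and One Without

Claude

*Autonomous unpublished manuscript*

**Abstract.** Register automata over the natural numbers with the operations min, max and $+$ compute many characteristics of a sequence. Exact invariants linking their results are undecidable, so we study invariants up to order of magnitude. Suppose that each register can add up only boundedly many of the register values held at any earlier time. We prove that the logarithms of the feasible result vectors then lie at bounded Hausdorff distance from a computable finite union of rational polyhedral cones. This covers every conjunction of copyless register automata and of min-plus and max-plus automata with natural weights. Hence a finite database of non-linear invariants describes the feasible vectors up to constant factors, and sharp bounds have computable rational exponents. For automata without min whose results are polynomially bounded, the same holds up to polylogarithmic factors, and logarithms do occur. With min and unrestricted addition the description fails, even for polynomially bounded results: a sharp bound can have the exponent $(45+3\sqrt5)/22$, and it is undecidable whether a result is $O(n)$.

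## 1 Introduction

We study the values that several register automata can return together on one sequence of length $n$. Arafailova, Beldiceanu and Simonis [1] describe these values by a database of invariants, computed once for all lengths. They treat time-series constraints with the sum aggregator. Their non-linear invariants are mined from short sequences and then proved, with no guarantee that the list is complete.

The other two aggregators of time-series constraints [2], min and max, introduce products. For instance, the total width of the peaks is at most their number times their largest width. For register automata in general, these operations also rule out an exact solution, since even the invariant $R_1\le R_2$ is undecidable [4, 5]. We therefore ask for a complete description of the feasible *orders of magnitude*. Our method replaces an arbitrary sequence by one made of boundedly many nested loops, while nearly preserving all results at once.

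The contributions of this paper are:

- First, Section 4 synthesises a finite database that is complete up to constant factors, for automata of *bounded multiplicity*. This property restricts addition, but min and max may be nested freely and their arguments copied.
- Second, Section 5 synthesises a finite database that is complete up to polylogarithmic factors, for automata without min whose results are polynomially bounded.
- Third, Section 6 shows that neither result extends to polynomially bounded automata with min and $+$.

Note that our automata read only the signature of a sequence and never subtract. Our constants are computable but very large, and we report no implementation.

Earlier work on orders of magnitude mostly concerns one or two automata of a single kind. Regular cost functions [6] decide boundedness relations but ignore exponents. Simon [7] gave min-plus automata of growth $n^{1/k}$. Comparison up to a constant factor is decidable for two min-plus automata, by Colcombet and Daviaud [8], and for two max-plus automata, by Daviaud and Purser [10]. The closest result is that of Colcombet, Daviaud and Zuleger [9]: the sharp lower bound of a max-plus automaton has a computable rational exponent. Theorem 1 contains these last three statements, although not the finer approximations of [8] or the complexity bound of [10]. It also gives a rational exponent for the sharp upper bound of a min-plus automaton, for which we know of no published proof. For automata with addition only, the degree of polynomial growth is computable [11], whereas comparison up to a constant is undecidable with non-negative rational weights [12].

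Like [8, 9, 10], we use factorisation forests. Passing to logarithms to obtain cones goes back to Bergman [13], and was applied to graph densities in [14].

## 2 Background

This section defines the automata and recalls the tools that we use.

### 2.1 Background on Register Automata

The *signature* of an integer sequence of length $n$ is the word over $\{<,=,>\}$ that compares its consecutive elements. Every word over this alphabet is a signature.

A *register automaton* [3] is a deterministic finite automaton that reads the signature and has finitely many registers with values in $\mathbb N$. Each transition updates all registers simultaneously by *terms*, built from registers and natural constants with min, max and $+$. Each accepting state gives the results $R_1,\dots,R_k$ by terms. A conjunction of constraints is represented by the product of their automata. We always add the result $R_0=n$.

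We give each state its own copy of the registers and treat transitions as letters. An extra first letter initialises the registers, and an extra last letter writes the results into registers. The accepting runs then form a regular language $\mathcal R$.

**Definition 1 (resolution).** Composing the updates along a path gives, for each register, a term in the registers at the start of the path. A *resolution* of this term is an affine form obtained by replacing each occurrence of min or max by one of its arguments. Its *multiplicity* is the sum of the coefficients of the registers.

**Property 1 (bounded multiplicity).** The multiplicities of all resolutions along all paths are bounded.

**Property 2 (polynomial and min-free).** No term contains min, and all results are bounded by a polynomial in $n$.

Both properties are preserved by products. Property 1 holds in each of the following cases:

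- The automaton is *copyless*: each register occurs at most once among the updates of a transition. This includes the incremental automata of [1], and the time-series constraints with feature one or width and aggregator sum, max or min.
- Only constants are ever added to a term. This includes min-plus and max-plus automata with natural weights.

In both cases, a register with an infinite value is recorded in the state.

**Example 1 (copying under min).** Let $x\gets x+1$ on reading $<$, and $y\gets\min(y+1,x)$ on reading $>$. Then $y$ is the least number of signature symbols that must be changed to remove all peaks. This automaton has Property 1 and is not copyless. With the update $y\gets y+x$ instead, it has Property 2 but not Property 1. △

### 2.2 Background on Loop Expressions

A *loop expression* is built from letters by concatenation and by powers $E^K$ with $K\ge1$. Its *size* counts letter occurrences and powers, regardless of the exponents.

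A *scheme* is a loop expression in which some exponents are replaced by distinct variables, each ranging over an infinite arithmetic progression. Over a finite alphabet, finitely many schemes cover all expressions of a given size. To *refine* a scheme is to partition each progression into finitely many single values and progressions. After refinement, a given morphism into a finite semigroup is constant on each scheme.

We write $f\approx g$ if $f\le Cg$ and $g\le Cf$ for a constant $C$. All constants are computable from the automaton. Logarithms are to base 2. We use three classical results.

- **Factorisation forests [15].** Let $\eta$ be a morphism from non-empty words into a semigroup with $s$ elements. Every word has a factorisation tree of height at most $9s$ whose leaves are letters. Each inner node either has two children, or has children that all have the same idempotent image.
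- **Hoffman's bound [16].** For a feasible rational system of linear inequalities, a point violating each inequality by at most $c$ is within $O(c)$ of a solution.
- **Parikh's theorem [17].** The letter counts of the words of a regular language form an effectively semilinear set.

## 3 Types of Synthesised Invariants

Put $\bar R_i=\max(1,R_i)$. The *magnitude* of an accepting run $w$ is
$$\operatorname{Log}(w)=(\log\bar R_0,\dots,\log\bar R_k).$$
A *fan* is a finite union of closed rational polyhedral cones. A *monomial clause* with bound $C$ is a disjunction of inequalities $\prod_i\bar R_i^{\,e_i}\le C$, with $e_i\in\mathbb Z$.

**Theorem 1 (invariants up to constant factors).** From a register automaton with Property 1, one can compute a fan $\mathcal F$ such that:

- (a) every magnitude is within $O(1)$ of $\mathcal F$;
- (b) every point of $\mathcal F$ is within $O(1)$ of a magnitude.

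**Theorem 2 (invariants up to logarithmic factors).** From a register automaton with Property 2, one can compute a fan satisfying (b), and satisfying (a) with $O(\log\log4n)$ in place of $O(1)$. For some such automata, no fan satisfies both (a) and (b) with $O(1)$.

The *sharp bounds* of a result are $\operatorname{up}(n)$, the largest $\bar R_i$ over lengths at most $n$, and $\operatorname{low}(n)$, the least $\bar R_i$ over lengths at least $n$.

**Corollary 1 (complete database).** Under Property 1, the following hold.

1. One can compute finitely many monomial clauses that hold on all accepted sequences, such that every positive vector satisfying them is within a constant factor of a feasible vector $(\bar R_0,\dots,\bar R_k)$.
2. It is decidable whether $E_1=O(E_2)$ on all accepted sequences, for expressions built from the $\bar R_i$ with $+$, $\times$, min, max and rational powers.
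3. If $\mathcal R$ is infinite, each sharp bound is $\Theta(n^\alpha)$ for a computable rational $\alpha$.

Under Property 2, the same statements hold with polylogarithmic factors in $n$ in place of constant factors.

*Proof.* (1) Write the definition of $\mathcal F$ in conjunctive normal form. Relax each inequality by the error in (a), and exponentiate. By distributivity, a vector satisfying all clauses satisfies all the relaxed inequalities of one cone. Apply Hoffman's bound and (b).

(2) Up to $O(1)$, $\log E_1-\log E_2$ is a continuous, homogeneous, piecewise linear function of the magnitude. By (a), (b) and scaling, the required bound holds exactly when this function is non-positive on $\mathcal F$. Linear programming decides this.

(3) Results are polynomially bounded, so the section $y_0=1$ of $\mathcal F$ is a non-empty finite union of rational polytopes. Let $\alpha$ be the maximum, respectively the minimum, of $y_i$ on it. Then (a) gives one inequality, and (b) along an optimal ray gives the other. □

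**Example 2 (peaks).** Let $N$, $S$, $W_{\min}$ and $W_{\max}$ be the number of peaks and their total, least and largest widths, each replaced by 1 if there is no peak. A complete database is
$$W_{\min}\le W_{\max}\le S\le n,\qquad N\,W_{\min}\le S\le N\,W_{\max},$$
with all quantities at least 1. Indeed, given integers satisfying it, take $N$ peaks of width $\lceil S/N\rceil$, one peak of each extreme width, and then $n$ equal values. △

**Theorem 3 (limits of synthesis).** Consider automata that use only min and $+$, and have one polynomially bounded result $R_1$.

1. One of them has $\operatorname{up}(n)=n^{\gamma-o(1)}$, where $\gamma=(45+3\sqrt5)/22$.
2. It is undecidable whether $R_1=O(n)$.

## 4 Synthesising Invariants up to Constant Factors

This section proves Theorem 1 in four steps:

1. We enclose each result between a min-plus and a max-plus matrix product (Section 4.1).
2. We compress a word into a loop expression, preserving min-plus lower bounds and one additive cost (Section 4.2).
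3. We preserve the max-plus upper bounds as well (Section 4.3).
4. We read the fan from the loop expressions (Section 4.4).

### 4.1 Enclosing the Results between Two Matrices

Min-plus matrices have entries in $[0,\infty]$, and max-plus matrices have entries in $[0,\infty)\cup\{-\infty\}$. The *support* of a matrix is the set of positions of its finite entries. An entry of a product is the least, respectively the largest, weight of a path.

**Lemma 1 (annotation).** Under Property 1, one can give each letter finitely many annotations, each with a min-plus matrix $A$ and a max-plus matrix $B$, such that for fixed indices $o,q_0,\dots,q_k$,
$$A(w)_{oq_i}\le R_i\le B(w)_{oq_i}$$
on every annotated accepting run $w$. Every accepting run has an annotation for which all these inequalities are equalities.

*Proof.* Let $V$ consist of the empty multiset $o$ and of the multisets of registers that are linear parts of resolutions. The empty path contributes the singletons. By Property 1, $V$ is finite and can be computed by saturation. For $\sigma\in V$, let $x_\sigma$ be the sum of its registers.

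Addition distributes over min and max. Hence a letter updates $x_\sigma$ by a min–max combination of expressions $x_{\sigma'}+c$, with $\sigma'\in V$ and $c\in\mathbb N$. Write this combination both as a maximum of minima and as a minimum of maxima.

An annotation selects, for each $\sigma$, one of the minima and one of the maxima. These define $A$ and $B$. The inequalities follow by monotonicity. Selecting optimal ones at each step of a run gives equality. □

### 4.2 Compressing a Word under Lower Bounds

Fix an index set $V$ with $r$ elements.

**Definition 2 (segment and rearrangement).** A *segment* is a word $u=a_1\cdots a_m$ of distinct letters. Each letter has a min-plus matrix and a real cost $c(a_t)\ge0$, and costs add up along words. The *cuts* $0,\dots,m$ are coloured, and each of the two end cuts has a colour of its own. We view $a_t$ as an arc from the colour of $t-1$ to the colour of $t$. A *rearrangement* is any walk from the first colour to the last one. It may omit and repeat letters.

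A *node* is a pair of a cut and an element of $V$. Paths go from cut to cut and are weighted by the matrices. The cuts of a rearrangement inherit colours.

**Definition 3 (test).** A *test* $T$ has a threshold $0<\tau<\infty$ and, at each cut $t$, three subsets of $V$: the *sources*, the *sinks*, and the *middle* $M_t$. These subsets depend only on the colour of $t$, and the middle is empty at the end cuts. The *width* of $T$ is $\max_t|M_t|$.

A *$T$-path* has at least one edge, starts at a source, ends at a sink, and has all its other nodes in the middle. A word *passes $T$ with loss $\beta$* if every $T$-path weighs at least $\tau/\beta$. It *passes $T$* if it does so with loss 1.

For a middle node $x$, let $\phi_T(x)$ be the least weight of a path with at least one edge from a source to $x$ through the middle. It is $\infty$ if there is no such path.

Suppose that a subset $S_t\subseteq M_t$ is chosen at each cut. For $t<t'$, the *piece test* $T[t,t']$ is the restriction of $T$ to the factor between these cuts, with two additions. The nodes of $M_t\setminus S_t$ become sources at its first cut, and the nodes of $S_{t'}$ become sinks at its last cut.

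**Lemma 2 (gluing).**

1. If $T'$ is obtained from $T$ by turning some middle nodes into sources or sinks, then every $T$-path contains a $T'$-path.
2. Concatenate rearrangements of factors so that the colours and the sets $S_t$ agree at each junction. Then every $T$-path contains a path of one of the piece tests.

*Proof.* Follow the $T$-path until its first inner node that was turned into a sink, or until its end. From there, go back to the last inner node turned into a source, or to its start. This proves (1). Statement (2) is the case in which the changed nodes are the middle nodes at the junctions. □

**Lemma 3 (compression).** From $r,\kappa,v_1,\dots,v_s$ one can compute $\beta$ with the following property. Let a segment $u$ with at most $\kappa$ colours pass $s$ tests, of widths at most $v_1,\dots,v_s$. Then some rearrangement has a loop expression of size at most $\beta$, costs at most $\beta\,c(u)$, and passes all the tests with loss $\beta$.

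*Proof.* Call such a rearrangement a *compression*. We use induction on the multiset $\{v_1,\dots,v_s\}$, for all $\kappa$ at once. Replacing one element by finitely many smaller ones is a descent in a well-founded order. Whenever we pass to a factor or introduce a test, we refine the colouring as Definitions 2 and 3 require. The number of colours stays bounded.

A test of width 0 concerns single letters, so every rearrangement passes it and we discard it. If no test remains, delete cycles from the walk $u$. This leaves at most $\kappa$ letters, each used once. Otherwise we proceed in four steps.

**[Cutting into phases]** For each test $T$, put $S_t=\{x\in M_t:\phi_T(x)\ge\tau/2\}$. A *crossing* of a factor is a path from its first cut to its last cut with all nodes in the middle of $T$. The factor *blocks* $T$ if all its crossings weigh at least $\tau/6$.

Cut $u$ from left to right into *phases*, each a shortest non-empty factor that blocks all tests. The phases cover $u$, because all middles are empty at its last cut. On a phase $[t,t']$, a path of $T[t,t']$ is of one of three kinds:

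- It starts at a source of $T$. Then it weighs at least $\tau/2$.
- It starts in $M_t\setminus S_t$ and ends at a sink of $T$. Then it weighs at least $\tau/2$, since a prefix of weight below $\tau/2$ extends it to a $T$-path.
- It is a crossing. Then it weighs at least $\tau/6$.

So each phase passes its piece tests, with thresholds $\tau/6$. Label each phase boundary by its colour and by its sets $S_t$ for all tests, and delete cycles from the resulting walk of phases. At most $\kappa2^{rs}$ phases remain. By Lemma 2, it suffices to compress each of them for its piece tests.

A phase of one letter needs no work, so fix a longer phase $[t,t']$. By minimality, for some test $T$ the factor $[t,t'-1]$ has a crossing $\pi$ of weight below $\tau/6$. This path visits every inner cut of the phase. From now on $\tau$, the sets $M_i$ and crossings refer to this test, and $v$ is the bound on its width.

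**[Removing the light path]** Let $T_1$ be $T[t,t']$ without its added sources, and let $T_2$ be $T[t,t']$ without its added sinks. The phase passes both with threshold $\tau/2$. In any rearrangement, a path of $T[t,t']$ is a $T_1$-path, a $T_2$-path or a crossing.

For $T_1$, let $t^*$ be the first inner cut at which the node of $\pi$ has $\phi_{T_1}<\tau/6$, or $t'$ if there is none. At the inner cuts, turn the nodes of $\pi$ before $t^*$ into sinks and its other nodes into sources. The new test $T_1'$ has width at most $v-1$. The phase passes it with threshold $\tau/6$, for the following reasons:

- A path from an old source to an old sink is a $T_1$-path.
- A path from an old source to a new sink is heavy enough by the choice of $t^*$.
- A path from a new source to an old sink extends backwards, along $\pi$ and through cut $t^*$, to a $T_1$-path. The extension adds less than $\tau/3$.
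- No path leads from a new source to a new sink, because the new sinks come earlier.

Construct $T_2'$ in the same way. Let $\mathcal T$ consist of $T_1'$, $T_2'$ and the piece tests of the tests other than $T$. The induction hypothesis applies to $\mathcal T$, even with one more test of width at most $v-1$.

It remains to find a compression for $\mathcal T$ whose crossings weigh $\Omega(\varepsilon)$, where $\varepsilon=\tau/6$. If $M_{t'}$ is empty there are no crossings, and induction finishes the proof. So assume that $M_i$ is non-empty for all $t\le i\le t'$.

**[Cutting the crossings into bands]** For $x\in M_i$, let $\psi(x)$ be the least weight of a path from cut $t$ to $x$ within the middle, truncated at $\varepsilon$. Then $\psi=0$ at cut $t$ and $\psi=\varepsilon$ at cut $t'$. Along an edge within the middle, $\psi$ increases by at most the weight of the edge.

Let $\operatorname{lo}(i)$ and $\operatorname{hi}(i)$ be the minimum and the maximum of $\psi$ on $M_i$. The function lo is non-decreasing. Start with $\alpha_0=0$ and $t_0=t$. While $\alpha_j<\varepsilon$, put
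$$\alpha_{j+1}=\min\{\operatorname{hi}(i):\operatorname{lo}(i)>\alpha_j\},$$
and let $t_{j+1}$ be a cut attaining this minimum. Both sequences increase strictly, since $\operatorname{lo}(t_j)\le\alpha_j<\operatorname{lo}(t_{j+1})$. The process ends with some $\alpha_p=\varepsilon$, and we put $t_{p+1}=t'$. The numbers $\mu_j=\alpha_{j+1}-\alpha_j$, for $0\le j<p$, sum to $\varepsilon$.

The *band test* $Q_j$ has threshold $\mu_j$ and divides each $M_i$ as follows. Its sources have $\psi\le\alpha_j$, its sinks have $\psi\ge\alpha_{j+1}$, and its middle is the rest. The phase passes $Q_j$. By the definition of $\alpha_{j+1}$, every cut contains a source or a sink. Hence $Q_j$ has width at most $v-1$.

All of $M_i$ consists of sources for $i=t$ and $i=t_j$, and of sinks for $i\ge t_{j+2}$. This gives the following fact.

$(*)$ Take a factor that starts at $t$ or $t_j$ and ends at or after $t_{j+2}$. If a rearrangement of it passes $Q_j$ with loss $\beta'$, then its crossings weigh at least $\mu_j/\beta'$.

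**[Repeating one band]** Consider $U\in\mathcal T$, with threshold $\tau_U$, and put $\delta=\tau_U/(r+2)$. At each cut choose $g\in\{1,\dots,r+1\}$ such that no middle node of $U$ has $\phi_U\in[g\delta,(g+1)\delta)$. For the piece tests of $U$, use the set $S$ of its middle nodes with $\phi_U\ge g\delta$.

Added sources have $\phi_U<g\delta\le\tau_U-\delta$, and added sinks have $\phi_U\ge(g+1)\delta$. So a factor passes its piece test with threshold $\delta$ whenever its end cuts have the same $g$, or one of them is an end of the phase.

The *profile* of a cut is its colour together with these pairs $(g,S)$ for all $U\in\mathcal T$. The number of profiles is bounded by some $\kappa'$. Group the indices $j<p$ by their parity and by the profile of $t_j$. In some group $j_1<\dots<j_z$, the $\mu_j$ sum to at least $\varepsilon/(2\kappa')$.

If $\mu_{j_z}\ge\varepsilon/(4\kappa')$, compress the whole phase for $\mathcal T$ and $Q_{j_z}$ by induction. By $(*)$ we are done.

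Otherwise, the $\mu_{j_i}$ with $i<z$ sum to at least $\varepsilon/(4\kappa')$. The factors $[t_{j_i},t_{j_{i+1}}]$ are disjoint. So one of them, say $Y$ with $j=j_i$, satisfies
$$c(Y)/\mu_j\le4\kappa'\,c(\text{phase})/\varepsilon .$$
Write the phase as $XYZ$. The two end cuts of $Y$ have the same profile, so they are inner cuts. By induction, compress $X$, $Y$ and $Z$ for the piece tests of $\mathcal T$, adding $Q_j$ for $Y$. Let $X',Y',Z'$ be the results, with a common bound $\beta'$, and take
$$X'\,(Y')^K\,Z',\qquad K=\lceil\varepsilon/\mu_j\rceil\le2\varepsilon/\mu_j .$$

This word is a rearrangement of bounded size. By Lemma 2 it passes $\mathcal T$ with loss $(r+2)\beta'$. By parity, $Y$ ends at or after $t_{j+2}$, so by $(*)$ the crossings of the word weigh at least $K\mu_j/\beta'\ge\varepsilon/\beta'$. Its cost is at most $\beta'(1+8\kappa')$ times that of the phase.

Every bound is obtained from finitely many bounds for smaller multisets, so $\beta$ is computable. □

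### 4.3 Preserving the Upper Bounds

Let $\eta$ be a morphism from annotated words into a finite semigroup that records the supports of $A$ and $B$ and recognises the annotated accepting runs.

**Lemma 4 (two-sided compression).** There is a computable $C$ such that every non-empty annotated word $w$ can be replaced by a word $w'$ with a loop expression of size at most $C$ and
$$\eta(w')=\eta(w),\qquad A(w')\ge A(w)/C,\qquad B(w')\le C\,B(w).$$

*Proof.* We use induction on the height of a factorisation tree. Matrix products are monotone and commute with scaling. So replacing any number of factors, each with constant $C$, changes the product with the same constant. This settles nodes with two children. It also lets us treat the children of any node as letters and substitute for them afterwards.

Let $w=u_1\cdots u_m$, where $m\ge3$ and all $u_i$ have the same idempotent image. The common support $E$ of the $B(u_i)$ is then the support of every non-empty product of them. View the $u_i$ as distinct letters, with one colour for all inner cuts.

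For each $(p,q)$ with $0<A(w)_{pq}<\infty$, take a test with this threshold. Its only source is $p$ at the first cut, its only sink is $q$ at the last cut, and its middle is $V$ at the inner cuts. For $(p,q)\in E$, put $\Sigma_{pq}=\sum_{1<i<m}B(u_i)_{pq}$. Give $u_1$ and $u_m$ cost 0, and give the other letters the cost
$$c(u_i)=\sum_{(p,q)\,:\,\Sigma_{pq}>0}B(u_i)_{pq}/\Sigma_{pq}.$$
The total cost is at most $r^2$.

Lemma 3 gives a word $w^*$ with $A(w^*)\ge A(w)/\beta$. It starts with $u_1$, ends with $u_m$, and has the same image as $w$. Over its inner letters, the entries $B_{pq}$ sum to at most $\beta r^2\Sigma_{pq}$.

Consider a max-plus path from $p_0$ to $q_0$ in $w^*$, and put $W=B(w)_{p_0q_0}$. By idempotency, each of its edges extends, at the original position of its letter, to a path from $p_0$ to $q_0$ in $w$. So each edge weighs at most $W$.

Suppose that the path uses a pair $(p,q)$ on two inner letters. Then $(p_0,p)$, $(q,p)$ and $(q,q_0)$ belong to $E$. Hence a path in $w$ can use $(p,q)$ on all even inner letters, and another can use it on all odd ones. This gives $\Sigma_{pq}\le2W$.

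Thus each of the at most $r^2$ pairs contributes at most $2\beta r^2W$ on the inner letters, and the path weighs at most $(2+2\beta r^4)W$. □

### 4.4 Computing the Fan

*Proof of Theorem 1.* We first evaluate powers. Let $X$ be a min-plus or max-plus matrix. A long path decomposes into a path of length at most $r^2$ visiting the same indices, together with simple cycles. Let $\zeta$ be one of these cycles of best mean weight. Replacing $|\zeta|$ copies of another cycle $\zeta'$ by $|\zeta'|$ copies of $\zeta$ keeps the length and does not worsen the weight. Hence, for a computable $\ell$ and all $K\ge2\ell$,
$$(X^K)_{pq}=\operatorname*{opt}_{\pi,\zeta}\Big(X(\pi)+\frac{K-|\pi|}{|\zeta|}\,X(\zeta)\Big).$$
Here $\pi$ is a path from $p$ to $q$ of length at most $\ell$, and $\zeta$ is a simple cycle that meets $\pi$ and whose length divides $K-|\pi|$. Both lie in the support of $X$. The coefficient of $X(\zeta)$ is between $K/(2r)$ and $K$.

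Cover the loop expressions of Lemma 4 by finitely many schemes. Refine them so that the supports of all subexpressions, the divisibility conditions above and membership in $\mathcal R$ are constant. Keep the schemes that lie in $\mathcal R$.

By structural induction, each finite entry of $A$ and $B$ on a scheme is $\approx$ a term built from $0$, $1$ and the variables $K_j$ with $+$, $\times$, min and max. Put $y_j=\log K_j$. The lower and upper bounds of Lemma 1 therefore have magnitudes $g(y)+O(1)$ and $h(y)+O(1)$, where $g$ and $h$ are computable, continuous, homogeneous, piecewise linear maps with rational coefficients. Define
$$\mathcal F=\bigcup_{\text{schemes}}\{g(y):y\ge0,\ g(y)=h(y)\}.$$
This is a computable fan.

For (b), given $y\ge0$ with $g(y)=h(y)$, choose admissible exponents with $\log K_j=y_j+O(1)$. By Lemma 1, the resulting run has magnitude $g(y)+O(1)$.

For (a), annotate a run $w$ so that Lemma 1 gives equalities, and apply Lemma 4. On $w'$ the lower bound is at most the upper bound, so both are within a constant factor of the results of $w$. Thus $g(y)$ and $h(y)$ both equal $\operatorname{Log}(w)+O(1)$. Take a cone containing $y$ on which $g$ and $h$ are linear. On this cone the system $g=h$ is feasible, as it contains 0. By Hoffman's bound it has a solution $y^*$ within $O(1)$ of $y$. Then $g(y^*)\in\mathcal F$ is within $O(1)$ of $\operatorname{Log}(w)$. □

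## 5 Synthesising Invariants up to Logarithmic Factors

This section proves Theorem 2. A register may now be added many times, so Lemma 1 no longer applies. Section 5.1 arranges the registers in layers, Section 5.2 extracts a loop expression by shortening factors, and Section 5.3 computes the fan.

### 5.1 Arranging the Registers in Layers

**Definition 4 (layered map).** Let $r$ registers be divided into linearly ordered layers. A map is *layered* if it updates each $x_i$ by a maximum of forms
$$x_j+\sum_l c_l\,x_l,\qquad c_l\ge0,$$
where $j$ is in the layer of $i$ and each $l$ is in a lower layer. Such a pair $(i,j)$ is a *spine*. We write $c_{ijl}$ for the largest coefficient of $x_l$ in a form with spine $(i,j)$.

Layered maps are closed under composition.

**Lemma 5 (layered form).** An automaton with Property 2 can be transformed so that all letters act by layered maps with natural coefficients. Initially one register, forming the lowest layer, equals 1 and all others equal 0.

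*Proof.* Record in the state which registers are zero, and replace them by the constant 0. Delete inaccessible states, and delete registers on which no result depends. Each remaining register is positive whenever its state is visited. As there is no min, it is also at most some result after a suitable continuation.

No resolution of a register $x$ along a cycle contains $x$ twice, since repeating the cycle would make a result exponential. Consider the strongly connected components of the dependency graph of the registers. A resolution of $x$ contains each register of the component of $x$ at most once. Otherwise we could resolve two copies of that register back to $x$.

Take the components as layers, in an order compatible with dependency. In each layer, introduce a register for the sum of every subset that occurs in this way, including the empty subset. As in Lemma 1, distributivity gives layered updates. Constants become multiples of the register equal to 1. A letter resets the registers of states other than its target to the empty sum. □

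**Lemma 6 (robustness).** Let $F_t$ and $F_t'$, for $1\le t\le m$, be layered maps with the same spines and with $c_{ijl}(F_t)\le C\,c_{ijl}(F_t')$, where $C\ge1$. Then their compositions satisfy the same inequalities with $(rC)^r$ in place of $C$.

*Proof.* Put $D=rC$, and let $\lambda(i)$ be the rank of the layer of $i$. Suppose that $x_i\le D^{\lambda(i)}y_i$ for all $i$. Then
$$F_t(x)_i\le\max_j\Big(x_j+\sum_lc_{ijl}(F_t)\,x_l\Big)\le D^{\lambda(i)}\max_j\Big(y_j+\max_lc_{ijl}(F_t')\,y_l\Big)\le D^{\lambda(i)}F_t'(y)_i .$$
So these inequalities persist along the compositions.

Finally, $c_{ijl}$ is the value of $x_i$ on the following input: $x_j=0$, the rest of that layer is $-\infty$, $x_l=1$, and the other lower registers are 0. Higher layers are ignored. □

### 5.2 Extracting a Loop Expression

Annotate a letter by selecting one form for each register. This gives a matrix $G$ with natural entries, now multiplied in the ordinary way. Its support is the set of positions of its non-zero entries. The product $G(w)$ gives lower bounds on the results, and these are exact for a suitable annotation.

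Let $\eta$ recognise $\mathcal R$ and record the support of $G$, the spines, and which $c_{ijl}$ are positive. These data determine the corresponding data of a concatenation, so $\eta$ is a morphism into a finite semigroup.

For each image $e$, fix a word $\langle e\rangle$ with this image. A *reduct* of $w$ is obtained by replacing some disjoint factors $u$ by $\langle\eta(u)\rangle$. Positive coefficients are at least 1, so by Lemma 6 a reduct increases the results by at most a constant factor.

**Lemma 7 (extraction).** There is a computable $C$ such that every non-empty annotated word $w$ of length at most $n$ has a reduct $w'$ with $G(w')\ge G(w)/(\log4n)^C$. Moreover, $w'$ has a loop expression of size at most $C$ whose exponents are powers of two not exceeding $n$.

*Proof.* We use induction on the height of a factorisation tree. Nodes with boundedly many children are immediate. So let $w=u_1\cdots u_m$, where $m\ge2r$ and all $u_i$ have the idempotent image $e$.

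Each register receives exactly one entry of $G$ from its own layer, and this entry is 1. The common support is transitive, so it has no cycle through two distinct registers. Thus a path has fewer than $r$ steps that are not loops, and loops have weight 1.

Replace each $u_i$ by its reduct. Every path loses only a polylogarithmic factor. The reducts take only polylogarithmically many values, and we regard these values as letters.

**[Selecting one class of paths]** Mark on a path each maximal run of non-loop steps, together with the next step if there is one. Also mark its first step. The marked parts read words $z_0,\dots,z_{d+1}$ of length at most $r$, where $d<r$, $z_0$ is a prefix, and $z_{d+1}$ is a possibly empty suffix. Each of $z_0,\dots,z_d$ ends with a loop.

Classify paths by these words and by the registers visited on them. There are polylogarithmically many classes, and all paths of a class have the same weight. They correspond to the placements of $z_1,\dots,z_d$ as disjoint factors, in this order, between $z_0$ and $z_{d+1}$. For each non-zero entry of the product, select the class of largest total weight.

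**[Separating the placements]** Let $\Phi_j(t)$ count the placements of $z_1,\dots,z_j$ that end by position $t$. Let $b_1>b_2>\cdots$ be the starting positions of the occurrences of $z_j$ after $z_0$ that end by $t$. Then
$$\Phi_j(t)=\sum_i\Phi_{j-1}(b_i-1)\le(1+\ln m)\max_i\ i\,\Phi_{j-1}(b_i-1),$$
and the interval $[b_i,t]$ contains $i$ occurrences of $z_j$. Iterating gives disjoint intervals $I_1<\dots<I_d$, where $I_j$ contains $N_j\ge1$ occurrences of $z_j$. The number of placements is at most $(1+\ln m)^d\prod_jN_j$.

Call each triple $(I_j,z_j,N_j)$ a *demand*. Over all entries there are boundedly many demands. It suffices to keep $\Omega(N_j)$ occurrences for each of them.

**[Serving the demands]** Keep the first and last $r$ letters, and one occurrence for each demand. This serves the demands whose $N_j$ is below a suitable constant. The kept letters and the ends of the intervals divide the other letters into boundedly many cells. Each remaining demand has $\Omega(N_j)$ disjoint, non-adjacent occurrences in one cell inside $I_j$.

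Share a cell among its $D$ demands by the moving-knife rule [18]. Move right until the current piece contains a fraction $1/(2D)$ of these occurrences for some unserved demand. Give the piece to that demand and start a new piece. In each round, every other demand loses at most this fraction plus $O(1)$ occurrences. So every demand receives a piece with $\Omega(N_j)$ occurrences. Keep $K=\Omega(N_j)$ of them, away from the ends of the piece, where $K$ is a power of two.

Finally, replace every maximal run of letters not kept by $\langle e\rangle$. This gives a reduct of $w$ made of boundedly many letters and powers $(z_j\langle e\rangle)^K$. The word $\langle e\rangle$ has the same loops as the letters it replaces. So each choice of kept occurrences gives a distinct path with the selected weight. □

### 5.3 Computing the Fan

**Lemma 8 (evaluation).** Every scheme can be effectively refined so that, on each part, the spines are constant and every $c_{ijl}$ is $\approx$ a polynomial in the exponents with natural coefficients.

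*Proof.* We use structural induction. By Lemma 6, we may replace the map of a subexpression by
$$x_i\gets\max_j\Big(x_j+\sum_lc_{ijl}\,x_l\Big),$$
and treat its coefficients $c$ as non-negative variables. A concatenation then gives maxima of polynomials in $c$, and a maximum is $\approx$ the corresponding sum.

For a power, iterate this map $t$ times on one of the inputs that define the $c_{ijl}$. We claim that, after refining the range of $t$, each $x_i(t)$ is either $-\infty$ or $\approx$ a polynomial in $(t,c)$ with natural coefficients. We prove this layer by layer.

The value $x_i(t)$ is the largest weight of a path of $t$ spines that starts at a register with a finite initial value. The weight includes this value, which is 0 or 1 and whose maximum is ultimately periodic in $t$. The weight of step $s$ depends only on lower layers. So the steps fall into finitely many *kinds*, each given by a spine and a part of the range of $s$. On each kind the weight is $\approx P(s,c)$ for a polynomial $P$.

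Up to a constant factor, we may maximise the contribution of each kind separately and add the maxima. Fix a kind. Let $\nu(t)$ be the largest number of its steps on a path, and let $\theta(t)$ be the latest possible time of such a step, or 0 if there is none. By Parikh's theorem both functions have semilinear graphs. After refinement, each is therefore constant or $\approx t$.

The best contribution of the kind is $\approx\nu(t)\,P(\theta(t),c)$. The upper bound holds because $P$ is monotone. For the lower bound, if $\nu$ is a positive constant, use the latest step. If $\nu\approx t$, then half of the $\nu$ steps occur at times at least $\nu/2$. This proves the claim. □

*Proof of Theorem 2.* Cover the expressions of Lemma 7 by finitely many schemes. Refine them so that Lemma 8 applies and $\eta$ is constant, and keep those in $\mathcal R$. Each result is the largest coefficient of the register initially equal to 1. So on each scheme the magnitude is $g(\log K)+O(1)$, for a computable homogeneous piecewise linear map $g$.

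Let $\mathcal F$ be the union of the images of the non-negative orthants under these maps. Statement (b) follows as in Theorem 1. For (a), annotate a run exactly and apply Lemma 7. Each result decreases by at most a polylogarithmic factor, and increases by at most a constant factor. Example 3 proves the last assertion. □

**Example 3 (a logarithm occurs).** Read signatures made of blocks $<^{a_j}>^{b_j}=$ with $a_j,b_j\ge1$. An automaton with max and $+$ computes
$$Z=\sum_ja_jb_j,\qquad Y=\max_j\,(a_1+\dots+a_j)\,b_j .$$
We have $Z\le Y\sum_ja_j/(a_1+\dots+a_j)\le Y(1+\ln n)$. By scaling, any fan satisfying (b) lies in the half-space $\log Z\le\log Y$. Then (a) with error $O(1)$ would give $Z=O(Y)$. But $a_j=2^j$ and $b_j=2^{J-j}$, for $1\le j\le J$, give $Z=J2^J$ and $Y\le2^{J+1}$. △

## 6 Limits of Synthesis with Min and Repeated Addition

This section proves Theorem 3. We first turn systems of linear inequalities into sharp bounds, and then choose two systems.

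### 6.1 Encoding Linear Inequalities in Exponents

Fix $h\ge1$. A *box* is an ordered tree with all leaves at depth $2h$, written as a bracket word. Such nested blocks also underlie the examples of [7]. Let $p$ be the least number of children of a node at depth below $h$. Let $q$ be the same minimum for the depths $h,\dots,2h-1$. A box has at least $(pq)^h$ leaves, and any $p,q\ge1$ are realised by a box of length $O((pq)^h)$.

**Definition 5 (window system).** A *window system* is a regular language of label sequences, with one label for each box. Each label prescribes finitely many monomials in the parameters of its box and of boundedly many preceding boxes. A monomial involves at most one of $p_j,q_j$ for each box $j$, and each sequence prescribes at least one monomial.

The *form* of a monomial is obtained by replacing $p_j$ by $y_j$, $q_j$ by $1-y_j$, and products by sums. The *value* $\gamma$ of the system is the supremum of the least prescribed form, over all label sequences and all $y_j\in[0,1]$.

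**Lemma 9 (value and sharp bound).** From a window system one can construct an automaton with min and $+$ such that $R_1\le n^{\gamma/h}$ and $\operatorname{up}(n)=n^{\gamma/h-o(1)}$.

*Proof.* Encode labels and brackets by signatures of a fixed length. The automaton returns the least prescribed monomial.

To compute it, suppose that a register $z$ stays fixed while a box is read. For the open node at each depth, maintain $z,z\nu,\dots,z\nu^a$, where $\nu$ counts its children so far. By the binomial formula, increasing $\nu$ needs only additions. When the node closes, enter $z\nu^a$ into a running minimum. This yields $zp^a$ or $zq^a$. Keeping one partial product for each prefix of each monomial gives all the monomials.

Put $m=n^{1/h}$ and $y_j=\log_mp_j$. Since $p_jq_j\le m$, each monomial is at most $m$ raised to its form. Thus $R_1\le m^\gamma$.

Conversely, fix labels and numbers $y_j$ whose forms all exceed $\gamma-\epsilon$. For large $m$, take $p_j=\lceil m^{y_j}\rceil$ and $q_j=\lceil m^{1-y_j}\rceil$. The length is $O(m^h)$, and $R_1\ge m^{\gamma-\epsilon}$. □

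### 6.2 Obtaining an Irrational Exponent

*Proof of Theorem 3(1).* Take $h=1$ and any number $N\ge2$ of boxes. Prescribe $p_{j-1}q_j^3p_{j+1}$ for $1\le j<N$, with $p_0=1$, and prescribe $p_{N-1}^3$. Put $\rho=(3-\sqrt5)/2$, so that $\rho(3-\rho)=1$.

Suppose that all forms are at least $g$. The last form gives $g\le3$. With $y_0=0$ and $z_j=y_j-(3-g)$, the other forms give
$$3z_j\le z_{j-1}+z_{j+1}.$$
Since $z_0\le0$ and $z_0\le z_1$, we have $z_0\le\rho z_1$. By induction $z_j\le\rho z_{j+1}$ for all $j<N$. Now $y_{N-1}\ge g/3$ and $y_N\le1$ give $4g/3-3\le\rho(g-2)$, that is,
$$g\le g^*=\frac{3-2\rho}{4/3-\rho}=\frac{45+3\sqrt5}{22}.$$

Conversely, take $y_j=(3-g^*)(1-\rho^j)+(g^*-2)\rho^{N-j}$ for $1\le j\le N$. These numbers lie in $[0,1]$, and every form is $g^*-O(\rho^N)$. So the value of the system is $g^*$, and Lemma 9 applies. □

### 6.3 Proving Undecidability

*Proof of Theorem 3(2).* We reduce from the halting problem for two-counter machines started with zero counters [20]. Strict inequalities suffice for the simulation, as in the robust undecidability results of Henzinger and Raskin [19].

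Take $h=2$. A label sequence describes a path of the machine from its initial instruction to its halting instruction; we may assume that such a path exists. A counter value $c$ is represented by $\xi=2^{-c-1}$. Each configuration has two boxes per counter, whose variables $\ell$ and $u$ are meant to satisfy $\ell<\xi<u$. We impose the following inequalities:

- Initially, $\ell<1/2<u$.
- If a step multiplies $\xi$ by $f\in\{1/2,1,2\}$, then $\ell'<f\ell$ and $u'>fu$.
- A branch for a zero counter requires $\ell>1/4$. A branch for a positive counter, which must precede any decrement, requires $u<1/2$.

Each of them says that a form exceeds 2:

| Inequality | $s<t$ | $s<2t$ | $2s<t$ | $s<\frac12$ | $s>\frac12$ | $s>\frac14$ |
|---|---|---|---|---|---|---|
| Form | $2t+2(1-s)$ | $4t+2(1-s)$ | $t+2(1-s)$ | $4(1-s)$ | $4s$ | $8s$ |

Suppose that all inequalities hold. By induction, $\ell<\xi<u$ holds for the true counter values, and every branch taken is the true one. So the machine halts.

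Conversely, on a halting computation, take $\ell=(1-\delta_j)\xi$ and $u=(1+\delta_j)\xi$ at step $j$, where $0<\delta_0<\delta_1<\dots<1/2$. All inequalities then hold.

Hence $\gamma>2$ exactly when the machine halts. By Lemma 9, $R_1\le n$ if it does not halt. If it halts, then $\operatorname{up}(n)\ge n^{1+\epsilon}$ for some $\epsilon>0$ and all large $n$. □

## 7 Conclusion

For register automata of bounded multiplicity, finitely many computable monomial clauses describe the feasible results up to constant factors. For polynomially bounded automata without min, they do so up to polylogarithmic factors. Once min is combined with repeated addition, exponents can be irrational and linear growth is undecidable.

Two questions remain open. The first is the complexity of computing the fan, for which the induction of Lemma 3 gives no useful bound. The second is whether comparison up to a constant factor is decidable under Property 2.
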